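\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\He}{\mathrm{He}}

\title{Presmoothing with many covariates in mixture cure models:\\ root-$n$ inference and its computational limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Presmoothing estimates the logistic incidence of a mixture cure model without specifying the survival distribution of the uncured subjects, but it suffers from the curse of dimensionality. A single-index structure for the latency has been suggested as a remedy. We determine what this structure can deliver when the censoring depends on $d$ covariates in an unknown and possibly nonsmooth way. If the mean survival time of the uncured increases with the index at a rate bounded away from zero, we construct a presmoothing estimator that has the parametric rate, is asymptotically normal and comes with explicit standard errors. It needs no starting value, runs in polynomial time, and allows $d$ to grow like a power of the sample size $n$. Without monotonicity, a nearly parametric rate is still statistically possible. However, for a latency with $s$ derivatives, statistical query algorithms cannot beat the rate $(\log d/\log n)^s$, and polynomial presmoothing attains this rate. Under a standard lattice assumption, no polynomial-time estimator has a polynomial rate.
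\end{abstract}

\noindent\textit{Keywords:} computational lower bounds, cure models, presmoothing, single-index model, survival analysis.

\section{Introduction}

In many follow-up studies a fraction of the subjects is cured and will never experience the event. One then wants to know which covariates change the probability of cure, as opposed to merely delaying the event. Censoring hides the cure status, so the answer usually depends on assumptions about the timing of events, even when the timing is of no interest.

Mixture cure models \cite{boag,berkson,farewell} separate the probability of being uncured (incidence) from the survival distribution of the uncured (latency). The usual specification is a logistic incidence with a Cox latency, fitted by the EM algorithm \cite{peng,sy,lu}. The likelihood is not concave, and a misspecified latency can bias the estimated incidence. Musta, Patilea and Van Keilegom \cite{MPV} addressed both problems by presmoothing: they estimate the cure probability nonparametrically, as in \cite{xu,PK}, and project the result on the logistic family. They verify their conditions for one continuous covariate. They identify the case of many continuous covariates as the main difficulty, and suggest that a single-index latency might resolve it.

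The methods available for many covariates bring a model back in. The two-step estimator of \cite{MPV2} smooths along an estimated incidence index. It needs a consistent preliminary estimator, in practice the maximum likelihood estimator under a correct latency model. Its theory assumes independent censoring given that index alone, although the authors point out that a latency index could be added. The weighting estimator of \cite{BP} leaves the latency free but needs an estimator of the conditional censoring distribution. The model of \cite{AKL} has a single-index incidence and keeps the Cox latency.

In this paper we study the model suggested in \cite{MPV}. The incidence is logistic, the latency is an unknown smooth function of an unknown linear index, and the censoring distribution given the covariates is unrestricted apart from sufficient follow-up. We obtain two conclusions.

First, suppose that the mean latency has a derivative in the index that is bounded away from zero. This covers at once the Cox model, the proportional odds model and transformation models with an unknown smooth error density. Then a sequence of least squares fits and convex programs, with no initial guess, gives a root-$n$ and asymptotically normal estimator of the incidence, in any fixed dimension and also for $d\le n^\kappa$ with some $\kappa>0$ (Theorem~\ref{th:normal}).

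Second, without this condition the single-index assumption removes the statistical curse of dimensionality but leaves a computational one. An exhaustive search has error of order $dn^{-1/2}\log^3n$, whereas polynomial presmoothing has error of order $(\log d/\log n)^s$ (Theorem~\ref{th:rates}). No statistical query algorithm improves on the second rate, even if the only target is a constant cure fraction (Theorem~\ref{th:sq}). A weaker bound holds for all polynomial-time estimators under a lattice assumption (Theorem~\ref{th:lwe}).

Several ingredients are known. The presmoother is Aalen's least squares estimator \cite{aalen}. Alternating between smoothing along an index and updating it follows \cite{HJS}, and our update is a constrained version of the transformation regression of \cite{BF}. Polynomial-time learning of uncensored monotone single-index models is studied in \cite{KKKS}, and index estimation without a censoring model in \cite{SZWZ}. The lower bounds are a computational counterpart of the argument of Robins and Ritov \cite{RR}, combined with the nonidentifiability of dependent censoring \cite{tsiatis}. They use the hidden direction method of \cite{DKS}, separated Gaussian quadratures as in \cite{BPR}, and the continuous learning with errors problem \cite{BRST}. It is known that an index can be hard to find \cite{SZB,DPLB}, and that mean estimation can be hard when data are missing not at random \cite{VPHK}. In our problem the censoring is conditionally independent and the index is a nuisance that an estimator need not recover.

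Section~\ref{sec:model} introduces the model, and Sections~\ref{sec:method} and~\ref{sec:iter} define the estimators. The results are stated in Section~\ref{sec:results} and discussed in Section~\ref{sec:disc}. All proofs are in Section~\ref{sec:app}.

\section{Model description}\label{sec:model}

Let $B=1$ for an uncured subject and $B=0$ for a cured one. The survival time is $T=T_0$ if $B=1$ and $T=\infty$ otherwise. We observe $n$ independent copies of $(Y,\Delta,W)$, where $Y=\min(T,C)$, $\Delta=\1\{T\le C\}$, $C$ is the censoring time, and $W=(X',Z')'$ has dimension $d=p+q\ge2$. The first component of $X\in\R^p$ is one, and $X$ and $Z\in\R^q$ may share components. As in \cite{MPV} we assume
\[
B\perp (C,T_0,Z)\mid X,\qquad T_0\perp(C,X)\mid Z,
\]
which gives $T\perp C\mid W$. We do not assume $T\perp C\mid X$.

Put $U=\gamma_0'X$, $V=\beta_0'Z$ and $\phi(u)=1/(1+e^{-u})$. The model is
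\[
\p(B=1\mid X)=\phi(U),\qquad \p(T_0\le t\mid Z)=F(t,V)=\int_0^tf(y,V)\,\dd y,
\]
where each $f(\cdot,v)$ is a probability density on $[0,\tau_0]$. In particular there is no point mass at $\tau_0$. The parameter of interest is $\gamma_0$. The vector $\beta_0$, the function $f$, the endpoint $\tau_0$ and the law of $(C,W)$ are unknown. The indices are bounded, and since $f$ absorbs the scale of $V$ we take $|V|\le1$. We also take $|U|\le L$, where $L\ge1$ is a known number that will bound all the constants of the model. The mean latency is $\mu(v)=\int tf(t,v)\,\dd t$.

The hazard of $T$ given $W$ is $\lambda(t,U,V)$, where
\begin{equation}\label{eq:hazard}
\lambda(t,u,v)=\frac{\phi(u)f(t,v)}{1-\phi(u)F(t,v)},\qquad \int_0^{\tau_0}\lambda(t,u,v)\,\dd t=\log(1+e^u).
\end{equation}
Let $\psi(u)=\log(1+e^u)$ on $[-L,L]$, continued by its tangent lines outside this interval. Then $\psi'$ is Lipschitz and $\phi(-L)\le\psi'\le1$. We write $|\cdot|$ for the Euclidean norm and for the operator norm.

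\section{Presmoothing estimation approach}\label{sec:method}

We first describe one round of estimation on a sample of size $n$. It depends on a dictionary, that is, a map $g:\R^d\to\R^D$. Write $g_i=g(W_i)$.

\medskip
\textit{Step 1.} We remove subjects of high leverage, in the spirit of \cite{DV}. Let $\alpha=(\log n)^{-2}$ and, for $I\subset\{1,\dots,n\}$, let $G_I=n^{-1}\Id+\sum_{i\in I}g_ig_i'$. Start from the whole sample. As long as some $i\in I$ has $g_i'G_I^{-1}g_i>\alpha$, delete the first such $i$ from $I$. This uses only the covariates. For the remaining subjects, put $R_i(t)=\1\{Y_i\ge t\}$ and estimate the cumulative hazards by
\[
\hat A_i(t)=\sum_{j\in I}\Delta_j\1\{Y_j\le t\}\,g_i'\hat G(Y_j)^{-1}g_j,\qquad \hat G(t)=n^{-1}\Id+\sum_{j\in I}R_j(t)g_jg_j'.
\]

\textit{Step 2.} In view of \eqref{eq:hazard}, define $\hat\gamma$ by
\begin{equation}\label{eq:gamma}
\sum_{i\in I}X_i\{\hat A_i(\infty)-\psi(\hat\gamma'X_i)\}=0.
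\end{equation}
If $\sum_{i\in I}X_iX_i'$ is invertible, this is the first-order condition of a strongly convex problem. Otherwise we set $\hat\gamma=0$. Unlike \cite{MPV}, we project on the scale of the cumulative hazard, so that the equation is linear in the presmoother. The covariance matrix of $\hat\gamma$ is estimated by
\[
\hat\Sigma=\hat\Gamma^{-1}\Big(\sum_{j\in I}\Delta_j\Psi_j\Psi_j'\Big)\hat\Gamma^{-1},\qquad
\hat\Gamma=\sum_{i\in I}\psi'(\hat\gamma'X_i)X_iX_i',\qquad
\Psi_j=\sum_{i\in I}X_i\,g_i'\hat G(Y_j)^{-1}g_j.
\]

\textit{Step 3.} Let $\hat S_i(t)=\exp\{-\max(\hat A_i(t),0)\}$, and estimate the mean latencies by
\[
\hat\mu_i=\frac{\int_0^\infty\{\hat S_i(t)-\hat S_i(\infty)\}\,\dd t}{\max\{1-\hat S_i(\infty),\phi(-L)\}}\quad(i\in I),\qquad \hat\mu_i=0\quad(i\notin I).
\]
The integrand vanishes after the last event, so $\tau_0$ is not needed. Let $(\hat\beta,\hat\omega)$ minimize
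\begin{equation}\label{eq:beta}
\frac1n\sum_{i=1}^n\{\omega(\hat\mu_i)-\beta'Z_i\}^2
\end{equation}
over $\beta\in\R^q$ and functions $\omega:\R\to\R$ whose difference quotients lie in $[L^{-2},L]$. This is a convex quadratic program in $\beta$ and the values $\omega(\hat\mu_i)$.

\section{Iterated presmoothing for a single-index latency}\label{sec:iter}

We use two dictionaries. The \emph{polynomial dictionary} of degree $k$ is $g(W)=W^{\otimes k}$. It has dimension $d^k$, and it contains all monomials of degree at most $k$ because $W$ contains the intercept.

The \emph{stratified dictionary} depends on a pair $(\gamma,\beta)$ and a width $h\le1$. Divide $[-L^3,L^3]^2$ into $\lceil 2L^3/h\rceil^2$ equal squares. The stratum of a subject is the square that contains the point of $[-L^3,L^3]^2$ nearest to $(\gamma'X,\beta'Z)$. The dictionary consists of $W$ multiplied by each stratum indicator. Step 1 then fits, within each stratum, an additive hazards model that is linear in \emph{all} the covariates.

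Set aside $J+1$ blocks of $N=\lfloor n/\log^2n\rfloor$ observations, where $J=\lceil\log n\rceil$. They make up a vanishing fraction of the sample. In each round below, the $n$ of Section~\ref{sec:method} is the size of the subsample used.
\begin{itemize}
\item[a)] On block $0$, apply Steps 1--3 with the polynomial dictionary of a fixed degree $k$. This gives $(\hat\gamma^{(0)},\hat\beta^{(0)})$.
\item[b)] For $j=1,\dots,J$, apply Steps 1--3 on block $j$ with the stratified dictionary given by $(\hat\gamma^{(j-1)},\hat\beta^{(j-1)})$ and $h=n^{-1/6}$. This gives $(\hat\gamma^{(j)},\hat\beta^{(j)})$.
\item[c)] On the remaining observations, apply Steps 1--2 with the stratified dictionary given by $(\hat\gamma^{(J)},\hat\beta^{(J)})$ and $h=n^{-0.3}$. Call the results $\hat\gamma_n$ and $\hat\Sigma_n$.
\end{itemize}
Under the conditions of the next section, all the dictionaries have dimension at most $n$ for large $n$. It is enough to solve the convex problems to an inverse polynomial accuracy, which adds only $O(1/N)$ to the bounds in the proofs. The number of arithmetic operations is therefore polynomial in $n$.

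\section{Asymptotic results}\label{sec:results}

\subsection{A challenge with many covariates}

Censoring changes the composition of the risk set but not the hazard of a subject who is in it. A regression for the hazard therefore needs no censoring model, provided that its dictionary approximates the hazard well. If it does not, the omitted part can be correlated with the censoring and bias the cure rate at first order.

A small and accurate dictionary must be adapted to the two indices, which are unknown. The stratified dictionary has an error that is quadratic in the error of the indices, so iterating it works once that error is below a fixed constant. The polynomial dictionary requires no knowledge of the indices, and a fixed degree reaches such a constant. Monotonicity allows us to turn an estimated hazard into an estimated index by a convex program. Without monotonicity, the effect of the index may be so small and oscillatory that the index cannot be found efficiently. It then acts like an unobserved frailty shared by $T_0$ and $C$.

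\subsection{Consistency}

Fix an integer $s\ge2$. Let $\mathcal P(d,L,s)$ be the set of laws in Section~\ref{sec:model} with $p+q=d$ that satisfy the following conditions.
\begin{itemize}
\item[(AC1)] Almost surely $|U|\le L$, $|V|\le 1$ and $\p(C>\tau_0\mid W)\ge1/L$. Moreover $\tau_0\le L$.
\item[(AC2)] $\E(a'W)^8\le L|a|^8$ for all $a\in\R^d$. The eigenvalues of $\E[XX']$ and $\Var(Z)$ are at least $1/L$.
\item[(AC3)] The function $v\mapsto f(t,v)$ is $s$ times continuously differentiable on $[-1,1]$, and $\bar f(t)=\max_{0\le j\le s}\sup_v|\partial_v^jf(t,v)|$ satisfies $\int\bar f\le L$.
\end{itemize}
The covariates need not have a density, and the censoring distribution need not be continuous in the covariates or in time. Throughout, $L$ and $s$ are fixed, while $d$ and the law may change with $n$.

\begin{theorem}\label{th:rates}
There are $\kappa,K>0$, depending only on $L$ and $s$, such that for $d\le n^\kappa$ the following hold with probability tending to one, uniformly over $\mathcal P(d,L,s)$.
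\begin{itemize}
\item[(i)] An estimator $\tilde\gamma$ defined by exhaustive search satisfies $|\tilde\gamma-\gamma_0|\le Kdn^{-1/2}\log^3n$.
\item[(ii)] The estimator of Steps 1--2 with the polynomial dictionary of degree $\lfloor\kappa\log n/\log d\rfloor$, which is computed in polynomial time, satisfies
\[
|\hat\gamma-\gamma_0|\le K\left(\frac{\log d}{\log n}\right)^s.
\]
\end{itemize}
\end{theorem}

\subsection{Asymptotic normality}

Let $\mathcal P^+(d,L,s)$ consist of the laws in $\mathcal P(d,L,s)$ that also satisfy
\begin{itemize}
\item[(AN1)] $\mu'(v)\ge1/L$ for all $v\in[-1,1]$.
\item[(AN2)] $\E\,\Var(b'Z\mid V)\ge|b|^2/L$ for every $b$ orthogonal to $\beta_0$.
\end{itemize}
The sign in (AN1) is a convention. Only the means are ordered, so the survival curves may cross. The vector $\beta_0$ may be zero or arbitrarily small. Condition (AN2) identifies the direction of $\beta_0$.

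\begin{theorem}\label{th:normal}
There are an integer $k$ and $\kappa>0$, depending only on $L$ and $s$, with the following property. Let $d\le n^\kappa$, and let $\hat\gamma_n$ and $\hat\Sigma_n$ be the polynomial-time estimators of Section~\ref{sec:iter}. For every sequence of laws in $\mathcal P^+(d,L,s)$ and of unit vectors $a_n\in\R^p$,
\[
|\hat\gamma_n-\gamma_0|=O_P\big(\sqrt{p/n}\big)\qquad\text{and}\qquad
\frac{a_n'(\hat\gamma_n-\gamma_0)}{(a_n'\hat\Sigma_na_n)^{1/2}}\xrightarrow{d}N(0,1).
\]
\end{theorem}

This is the rate of logistic regression with observed cure status. Two derivatives of the latency suffice, whatever the dimension.

\subsection{Computational lower bounds}

A statistical query algorithm \cite{kearns,FGRVX} chooses, adaptively and possibly at random, measurable functions of $(Y,\Delta,W)$ with values in $[-1,1]$. For each function it receives the expectation up to an arbitrary error bounded by a given tolerance. This is the usual model for procedures that access the data through averages, such as moments, likelihood values and scores. A sample of size $n$ typically gives an accuracy $n^{-1/2}$. We grant the finer tolerance $1/n$.

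\begin{theorem}\label{th:sq}
There are an absolute constant $L_0$ and constants $c,d_0>0$ depending only on $s$ such that the following holds. Let $L\ge L_0$, $d\ge d_0$, $d\le n\le\exp(d^{1/3})$ and
\[
\eta=c\left(\frac{\log d}{\log n}\right)^s.
\]
For every algorithm making at most $\exp(d^{2/5})$ queries of tolerance $1/n$, there are a law in $\mathcal P(d,L,s)$ and valid answers for which its output is at distance at least $\eta/2$ from $\gamma_0$ with probability at least $1/3$.

The law can be chosen to have $p=1$ and a latency density between $0.1$ and $0.3$ on $[0,5]$, and to satisfy (AN2) and $\mu'\ge\eta^2$.
\end{theorem}

Thus Theorem~\ref{th:rates}(ii) is matched by a statistical query lower bound. If $n=d^r$ with $r$ large and fixed, no such algorithm is even uniformly consistent, while the error in Theorem~\ref{th:rates}(i) is close to $n^{-1/2}$. The last sentence of the theorem also explains the restriction $d\le n^\kappa$ in Theorem~\ref{th:normal}. For $n=d^r$ the hard laws belong to $\mathcal P^+(d,L,s)$ as soon as $L\ge\max(L_0,c^{-2}r^{2s})$. For statistical query algorithms, therefore, no exponent $\kappa>0$ works for all $L$.

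To cover all algorithms we use the continuous learning with errors problem. One is given independent pairs $(Z_i,\Theta_i)$ with $Z_i\sim N(0,\Id_q)$. Either $\Theta_i$ is uniform on $[0,2\pi)$ and independent of $Z_i$, or
\[
\Theta_i=6\sqrt q\,w'Z_i+\varepsilon_i\pmod{2\pi}
\]
for an unknown unit vector $w$ and independent noise $\varepsilon_i\sim N(0,q^{-2r})$.
\begin{itemize}
\item[(H)] For no fixed $r\ge1$ does a polynomial-time algorithm distinguish these two cases with error probabilities at most $0.4$, for all $w$ and all large $q$.
\end{itemize}
By the main reduction of \cite{BRST}, if (H) fails then a polynomial-time quantum algorithm approximates the length of the shortest vector of an arbitrary lattice within a polynomial factor. (In the normalization of \cite{BRST} our frequency is $6\sqrt{q/(2\pi)}\ge2\sqrt q$, and its ratio to the noise level is polynomial, as required there.)

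\begin{theorem}\label{th:lwe}
Assume (H), let $L\ge L_0$, and let $n=d^r$ for a fixed integer $r\ge1$. No polynomial-time estimator satisfies
\[
\sup_{\mathcal P(d,L,s)}\p(|\hat\gamma-\gamma_0|>d^{-s})\le1/3
\]
for all large $d$. In particular, none has a uniform error bound $O_P(d^an^{-b})$ with constants $a$ and $b>0$.
\end{theorem}

\subsection{Verification of the assumptions for standard latency models}

Suppose that $H(T_0)=MV+\varepsilon$, where $M>0$, $H$ is an increasing continuously differentiable bijection from $(0,\tau_0)$ onto $\R$, and $\varepsilon$ is independent of $Z$. Assume that the density $f_\varepsilon$ has $s$ continuous derivatives and that $\int\sup_{|y|\le M}|f_\varepsilon^{(j)}(x+y)|\,\dd x<\infty$ for $j\le s$. Then $f(t,v)=H'(t)f_\varepsilon(H(t)-Mv)$, and (AC3) follows by the substitution $x=H(t)$. Also
\[
\mu'(v)=M\int_0^{\tau_0}f_\varepsilon(H(t)-Mv)\,\dd t
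\]
is positive and continuous, so (AN1) holds for large $L$. The extreme value and logistic densities give the Cox and proportional odds models. The estimator uses neither $H$ nor $f_\varepsilon$.

For a fixed law and large $L$, condition (AN2) says only that no combination $b'Z$ with $b\ne0$ and $b\perp\beta_0$ is a function of $V$. This is true, for instance, whenever $Z$ has a density.

\section{Discussion}\label{sec:disc}

A single-index latency does extend presmoothing to many covariates, provided that the index orders the mean survival times of the uncured in the sense of (AN1). No particular latency model, censoring model or preliminary estimator is then needed. Without the ordering the obstacle is computational. Polynomial presmoothing, which makes no attempt to find the index, then matches the statistical query lower bound.

The results have limits. The matching lower bound concerns a restricted model of computation, and the bound for all algorithms is conditional and weaker. Both use censoring probabilities that oscillate along the index, so they do not apply when the censoring distribution can be modelled as in \cite{BP}. We do not claim that $\hat\gamma_n$ is efficient. Its tuning uses the bound $L$ and was chosen for the proofs, and we have not studied its behaviour in small samples. It remains open whether a sample size of order $d$ suffices for polynomial-time estimation when the latency is exactly a Cox model.

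\section{Appendix}\label{sec:app}

\subsection{Technical lemmas}

Below, $K$ denotes constants depending only on $L$ and $s$, and $n$ is sufficiently large. Put $\|x\|_n^2=n^{-1}\sum_{i\le n}x_i^2$ and $\|x\|_I^2=n^{-1}\sum_{i\in I}x_i^2$. Write $\lambda_i(t)=\lambda(t,U_i,V_i)$ and $A_i(t)=\int_0^t\lambda_i$. By (AC1)--(AC3), $|\gamma_0|\le L^{3/2}$, $|\beta_0|\le L^{1/2}$, and the partial derivatives of $\lambda(t,\cdot,\cdot)$ of order at most $s$ are bounded by $K\bar f(t)$ on $\mathcal R=[-L,L]\times[-1,1]$. The approximation error of a dictionary is
\[
\epsilon=\int_0^{\tau_0}\min_{\theta\in\R^D}\left(\|\lambda(t)-g'\theta\|_I^2+|\theta|^2/n^2\right)^{1/2}\dd t.
\]
Let $\mathcal D$ be the event, determined by the covariates, that
\begin{equation}\label{eq:design}
\sup_{|a|=1}\frac1n\sum_{i=1}^n(a'W_i)^4\le L+1
\end{equation}
and that $n^{-1}\sum_iX_iX_i'$ and the empirical covariance matrix of $Z$ have eigenvalues at least $1/(2L)$. The tensor $n^{-1}\sum_iW_i^{\otimes4}$ contains all the empirical moments of order at most four. Its expected squared Frobenius distance from its mean is at most $\E|W|^8/n\le Ld^4/n$. Hence $\p(\mathcal D)\ge1-Kd^4/n$.

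\begin{lemma}\label{lem:round}
Assume (AC1)--(AC3). Let $g$ be nonrandom, with $D\le n/\log^5n$ and $|g(W)|\le|W|^{\log n}$. On an event $\mathcal E\subset\mathcal D$ of probability at least $1-Kd^4/n$,
\[
|\hat\gamma-\gamma_0|\le K\epsilon+\Xi_1,\qquad \|\hat\mu-\mu(V)\|_n\le K\epsilon+\Xi_2,
\]
where $\E\,\Xi_1^2\le Kp/n$ and $\E\,\Xi_2^2\le KD\log^4n/n$.
\end{lemma}

\begin{proof}
We condition on covariates in $\mathcal D$.

\textit{The deleted subjects.} Deleting $i$ multiplies $\det G_I$ by $1-g_i'G_I^{-1}g_i\le e^{-\alpha}$. The determinant of $nG_I$ is always at least one, and initially it is at most $(1+n\sum_i|g_i|^2)^D$. By \eqref{eq:design}, $|W_i|^4\le Kn$. Therefore at most $KD\log^4n\le Kn/\log n$ subjects are deleted. By \eqref{eq:design} and the Cauchy--Schwarz inequality, $n^{-1}\sum_{i\notin I}(a'X_i)^2\le K(\log n)^{-1/2}$ for unit vectors $a$. It follows that
\begin{equation}\label{eq:gram}
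\frac1n\sum_{i\in I}X_iX_i'\succeq\frac{\Id}{4L}.
\end{equation}

\textit{The risk sets.} For $t\le\tau_0$ we have $r_i(t):=\E R_i(t)\ge\delta:=\phi(-L)/L$, so $G(t):=\E\hat G(t)\succeq\delta G_I$. We use the matrix Chernoff inequality \cite{tropp}. If independent positive semidefinite $D\times D$ matrices have norm at most $\alpha$ and the mean of their sum is $\succeq\delta\,\Id$, then the sum is $\succeq(\delta/2)\Id$ except with probability at most $De^{-\delta/(8\alpha)}$. Apply this to $G_I^{-1/2}\hat G(\tau_0)G_I^{-1/2}$, splitting the deterministic term $n^{-1}G_I^{-1}$ into $\lceil1/\alpha\rceil$ equal parts. Since $\hat G$ is decreasing, the predictable indicator
\[
\iota(t)=\1\{\hat G(t)\succeq\delta G_I/2\}
\]
equals one on all of $[0,\tau_0]$ except with probability at most $1/n$. This defines $\mathcal E$. Whenever $\iota(t)=1$,
\begin{equation}\label{eq:inv}
\hat G^{-1}\preceq KG_I^{-1},\qquad \hat G^{-1}G_I\hat G^{-1}\preceq KG_I^{-1}.
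\end{equation}

The processes $M_j(t)=\Delta_j\1\{Y_j\le t\}-\int_0^tR_j\lambda_j$ are orthogonal martingales with predictable variations $\int_0^tR_j\lambda_j$. On $\mathcal E$,
\[
\hat A_i(t)-A_i(t)=\int_0^tb_i+\mathcal M_i(t),
\]
where
\[
b_i=g_i'\hat G^{-1}\sum_{j\in I}R_jg_j\lambda_j-\lambda_i,\qquad
\mathcal M_i(t)=\sum_{j\in I}\int_0^t\iota\,g_i'\hat G^{-1}g_j\,\dd M_j.
\]

\textit{The bias.} Fix $t$ and $\theta$, and write $\lambda_j=g_j'\theta+e_j$. Then $b_i=g_i'x-e_i$ with $x=\hat G^{-1}(\sum_{j\in I}R_jg_je_j-\theta/n)$. By the Cauchy--Schwarz inequality,
\[
x'\hat Gx=\sum_{j\in I}R_j(g_j'x)e_j-x'\theta/n\le(x'\hat Gx)^{1/2}\big(n\|e\|_I^2+|\theta|^2/n\big)^{1/2}.
\]
Also $n\|g'x\|_I^2\le x'G_Ix\le Kx'\hat Gx$. Minimizing over $\theta$ and integrating gives, on $\mathcal E$,
\begin{equation}\label{eq:bias}
\int_0^{\tau_0}\|b(t)\|_I\,\dd t\le K\epsilon.
\end{equation}

\textit{The martingale term.} By \eqref{eq:inv}, for every $t\le\tau_0$,
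\begin{equation}\label{eq:var}
\E\|\mathcal M(t)\|_I^2\le\frac Kn\sum_{j\in I}g_j'G_I^{-1}g_j\le\frac{KD}n.
\end{equation}
Linear functionals do not pay the factor $D$. For numbers $c_i$ determined by the covariates, put $\bar c=\sum_{i\in I}c_ig_i$. Then
\begin{equation}\label{eq:lin}
\sum_{i\in I}c_i\mathcal M_i(\tau_0)=\sum_{j\in I}\int_0^{\tau_0}H_j\,\dd M_j,\qquad H_j(t)=\iota(t)\,g_j'\hat G(t)^{-1}\bar c.
\end{equation}
Since $\bar c'G_I^{-1}\bar c\le n\|c\|_I^2$, the inequalities \eqref{eq:inv} give
\begin{equation}\label{eq:H}
\|H(t)\|_I\le K\|c\|_I,\qquad \max_{j\in I}|H_j(t)|\le K\sqrt{\alpha n}\,\|c\|_I.
\end{equation}
Thus the second moment of \eqref{eq:lin} is at most $Kn\|c\|_I^2$.

\textit{Conclusion.} We have $A_i(\tau_0)=\psi(U_i)$ and $\hat A_i(\infty)=\hat A_i(\tau_0)$. By \eqref{eq:gamma}, \eqref{eq:gram} and the lower bound on $\psi'$,
\[
|\hat\gamma-\gamma_0|\le K\Big|\frac1n\sum_{i\in I}X_i\{\hat A_i(\tau_0)-A_i(\tau_0)\}\Big|.
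\]
The bias contributes at most $K\epsilon$, by \eqref{eq:design} and \eqref{eq:bias}. The rest has second moment at most $Kp/n$, by \eqref{eq:lin} applied to each coordinate of $X$.

Replacing $\hat A_i$ by $A_i$ in the definition of $\hat\mu_i$ gives exactly $\mu(V_i)$. Hence, for $i\in I$,
\[
|\hat\mu_i-\mu(V_i)|\le K\int_0^{\tau_0}|\hat A_i(t)-A_i(t)|\,\dd t+K|\hat A_i(\tau_0)-A_i(\tau_0)|.
\]
The deleted subjects contribute at most $KD\log^4n/n$ to $\|\hat\mu-\mu(V)\|_n^2$. The second claim now follows from \eqref{eq:bias} and \eqref{eq:var}.
\end{proof}

The scale of $\beta_0$ is not identified, so we measure the error of a pair of indices by
\[
e(\gamma,\beta)=|\gamma-\gamma_0|+\min_{L^{-3}\le\rho\le L^3}|\beta-\rho\beta_0|.
\]

\begin{lemma}\label{lem:approx}
Assume (AC1)--(AC3). The following hold on $\mathcal D$.
\begin{itemize}
\item[(i)] For the polynomial dictionary of degree $k\ge1$, $\epsilon\le Kk^{-s}+K^k/n$.
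\item[(ii)] For the stratified dictionary, and for the dictionary built in the same way on any finer partition, $\epsilon\le K\{h^2+e(\gamma,\beta)^2+\sqrt D/n\}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By Jackson's theorem on a rectangle (see \cite{BBL}), some polynomial in $(u,v)$ of total degree at most $k$ is within $K\bar f(t)k^{-s}$ of $\lambda(t,\cdot,\cdot)$ on $\mathcal R$. It is bounded by $K\bar f(t)$ on $[-1,1]^2$. Expanding it in Chebyshev polynomials shows that the sum of its absolute monomial coefficients is at most $K^k\bar f(t)$. Each $U^jV^l$ with $j+l\le k$ is a linear form in $W^{\otimes k}$ with a coefficient vector of norm $|\gamma_0|^j|\beta_0|^l\le K^k$. This proves (i).

(ii) Let $\rho$ attain the minimum in $e(\gamma,\beta)$. For stratum $l$, take a point $(x_l,y_l)$ of its square and let $(u_l,v_l)$ be the point of $\mathcal R$ nearest to $(x_l,y_l/\rho)$. We have $(U,\rho V)\in[-L^3,L^3]^2$ and $(U,V)\in\mathcal R$, and projection on an interval is a contraction. So a subject in stratum $l$ satisfies
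\begin{equation}\label{eq:cell}
|U-u_l|+|V-v_l|\le K\{h+|(\gamma-\gamma_0)'X|+|(\beta-\rho\beta_0)'Z|\}.
\end{equation}
The first-order Taylor polynomial of $\lambda(t,\cdot,\cdot)$ at $(u_l,v_l)$, evaluated at $(U,V)$, is a linear form in $W$ with coefficient norm at most $K\bar f(t)$. These forms together define a vector $\theta$ with $|\theta|\le K\bar f(t)\sqrt D$. The remainder is at most $K\bar f(t)$ times the square of the right side of \eqref{eq:cell}. Now apply \eqref{eq:design}. The same Taylor polynomials can be used on a finer partition.
\end{proof}

\begin{lemma}\label{lem:index}
Assume (AC1)--(AC3), (AN1) and (AN2), and put $\zeta=\|\hat\mu-\mu(V)\|_n$. With probability at least $1-Kd^4/n$,
\[
\min_{L^{-3}\le\rho\le L^3}|\hat\beta-\rho\beta_0|\le K\zeta+\Xi_3,\qquad\text{where }\Xi_3\ge0\text{ and }\E\,\Xi_3\le Kd/\sqrt n.
\]
\end{lemma}

\begin{proof}
We have $1/L\le\mu'\le L^2$. Thus $\mu^{-1}$, extended to $\R$ with slope one, is admissible in \eqref{eq:beta}, and together with $\beta_0$ it gives a value at most $L^2\zeta^2$. Consequently $\chi=\hat\omega\circ\mu$ satisfies
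\begin{equation}\label{eq:fit}
\|\chi(V)-\hat\beta'Z\|_n\le2L\zeta,
\end{equation}
and its difference quotients lie in $[L^{-3},L^3]$. By construction $\zeta\le K$. On $\mathcal D$, comparing empirical standard deviations in \eqref{eq:fit} gives $|\hat\beta|\le K$.

Let $\xi=Z-\E[Z\mid V]$ and $\Omega=\E[\xi\xi']=\E[\xi Z']$. Let $\tilde\xi_i$ be $\xi_i$ minus its sample mean, and put
\[
\hat\Omega=\frac1n\sum_i\tilde\xi_iZ_i',\qquad \Lambda=\sup_{|v|\le1}\Big|\frac1n\sum_i\xi_i\1\{V_i\ge v\}\Big|.
\]
Condition on the $V_i$, order the sample by them and apply Doob's inequality. This gives $\E\Lambda^2\le Kd/n$. Second moment bounds give $\E|\hat\Omega-\Omega|\le Kd/\sqrt n$, and $|n^{-1}\sum_i\tilde\xi_i\tilde\xi_i'|\le K$ except with probability $Kd^2/n$.

Since $\chi(V)=\chi(-1)+\int_{-1}^1\chi'(v)\1\{V\ge v\}\,\dd v$, we have $|n^{-1}\sum_i\tilde\xi_i\chi(V_i)|\le4L^3\Lambda$. With \eqref{eq:fit} this yields $|\hat\Omega\hat\beta|\le K(\zeta+\Lambda)$. Write $\hat\beta=\hat\rho\beta_0+b$ with $b\perp\beta_0$, taking $\hat\rho=1$ if $\beta_0=0$. Because $\Omega\beta_0=0$, condition (AN2) gives
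\[
|b|\le L|\Omega\hat\beta|\le K(\zeta+\Lambda+|\hat\Omega-\Omega|).
\]

Finally, let $\rho$ be the point of $[L^{-3},L^3]$ nearest to $\hat\rho$. All difference quotients of $v\mapsto\chi(v)-\hat\rho v$ are at least $|\rho-\hat\rho|$ in absolute value. Writing the empirical variance as an average of squared pairwise differences, we see that $\chi(V)-\hat\rho V$ has empirical standard deviation at least $|\rho-\hat\rho||\beta_0|/\sqrt{2L}$. By \eqref{eq:fit} this standard deviation is at most $2L\zeta+K|b|$. Hence $|\hat\beta-\rho\beta_0|\le K(\zeta+|b|)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:rates}}

Take $\kappa\le1/10$. In part (ii) the degree $k$ satisfies $1\le k\le\log n$ and $d^k\le n^\kappa$. For small $\kappa$, the term $K^k$ of Lemma~\ref{lem:approx} is at most $\sqrt n$. Lemmas~\ref{lem:round} and~\ref{lem:approx} give $|\hat\gamma-\gamma_0|\le Kk^{-s}+O_P(\sqrt{d/n})$, which proves (ii).

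For (i) we compare candidates in pairs, as in \cite{GL}. Let $\mathcal N$ be a $1/n$-net of the set $\{(\gamma,\beta):|\gamma|\le L^{3/2},\,|\beta|\le L^{1/2}\}$, with at most $(Kn)^d$ elements. Let $\vartheta_*\in\mathcal N$ be nearest to $(\gamma_0,\beta_0)$. Split the sample into $M=\lceil K_1d\log n\rceil$ blocks of size $n_1=\lfloor n/M\rfloor$, and put $h^4=K_2d\log^5n_1/n_1$. For $\vartheta,\vartheta'\in\mathcal N$, let $\hat\gamma_l(\vartheta,\vartheta')$ be the result of Steps 1--2 on block $l$, using the common refinement of the two stratifications of width $h$. For large $K_2$ the dimension is at most $Kdh^{-4}\le n_1/\log^5n_1$.

Suppose that one of $\vartheta,\vartheta'$ is $\vartheta_*$. By Lemmas~\ref{lem:round} and~\ref{lem:approx}, $\hat\gamma_l(\vartheta,\vartheta')$ is within $r_n=Kdn^{-1/2}\log^3n$ of $\gamma_0$ with probability at least $3/4$. By Hoeffding's inequality, this holds in more than half of the blocks for every such pair, except with probability $2|\mathcal N|e^{-M/8}$. This tends to zero for large $K_1$.

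For $\vartheta=(\gamma,\beta)$, let $\Pi(\vartheta,\vartheta')$ be a median over $l$ of $|\hat\gamma_l(\vartheta,\vartheta')-\gamma|$. Let $\tilde\vartheta=(\tilde\gamma,\tilde\beta)$ minimize $\max_{\vartheta'}\Pi(\vartheta,\vartheta')$. On the event just described,
\[
|\tilde\gamma-\gamma_0|-r_n\le\Pi(\tilde\vartheta,\vartheta_*)\le\max_{\vartheta'}\Pi(\vartheta_*,\vartheta')\le r_n+1/n.
\]
This proves (i). \qed

\subsection{Proof of Theorem~\ref{th:normal}}

\textit{The preliminary rounds.} Let $\kappa=\min\{1/100,1/(3k)\}$, with $k$ chosen below, and put $e_j=e(\hat\gamma^{(j)},\hat\beta^{(j)})$. Given the earlier blocks, each dictionary in a) and b) is nonrandom and has dimension at most $Kn^{1/3+1/100}$. In each block, therefore, the variables $\Xi_1,\Xi_2,\Xi_3$ of Lemmas~\ref{lem:round} and~\ref{lem:index} have conditional expectation $O(n^{-0.32})$. By Markov's inequality and a union bound, they are all at most $n^{-0.3}$ in all $J+1$ blocks with probability tending to one. The three lemmas then give, with probability tending to one,
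\[
e_0\le K_3(k^{-2}+n^{-0.3}),\qquad e_j\le K_3(e_{j-1}^2+n^{-0.3})\quad(1\le j\le J),
\]
where $K_3$ does not depend on $k$. Choose $k\ge2K_3$. By induction, $e_j\le1/(2K_3)$ for all $j$, and $e_j\le e_{j-1}/2+K_3n^{-0.3}$. Hence $e_J\le Kn^{-0.3}$.

\textit{Linearization.} From now on $n$ denotes the size of the last subsample, which is asymptotically equivalent to the full sample size. Condition on preliminary blocks with $e_J\le Kn^{-0.3}$ and on covariates in $\mathcal D$. All the bounds below are uniform in this conditioning. We have $D\le Kn^{0.61}$, and $\epsilon\le Kn^{-0.6}$ by Lemma~\ref{lem:approx}. Lemma~\ref{lem:round} gives the rate $\sqrt{p/n}$.

Let $\Gamma=n^{-1}\sum_{i\in I}\phi(U_i)X_iX_i'$ and $c_i=a_n'\Gamma^{-1}X_i$, so that $\|c\|_I\le K$. Expand \eqref{eq:gamma}, divided by $n$, around $\gamma_0$. As $\psi'$ is Lipschitz, \eqref{eq:design} bounds the remainder by $K|\hat\gamma_n-\gamma_0|^2=o_P(n^{-1/2})$. By \eqref{eq:bias} and \eqref{eq:lin},
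\begin{equation}\label{eq:expansion}
\sqrt n\,a_n'(\hat\gamma_n-\gamma_0)=\mathcal Z(\tau_0)+o_P(1),\qquad
\mathcal Z(t)=\frac1{\sqrt n}\sum_{j\in I}\int_0^tH_j\,\dd M_j.
\end{equation}
By \eqref{eq:H}, the jumps of $\mathcal Z$ are at most $K\sqrt\alpha$, which tends to zero.

\textit{The predictable variation.} Put $\bar H_j(t)=g_j'G(t)^{-1}\bar c$, which also satisfies \eqref{eq:H}, and
\[
\sigma_n^2=\frac1n\sum_{j\in I}\int_0^{\tau_0}\bar H_j^2r_j\lambda_j\,\dd t\le K.
\]
When $\iota(t)=1$, we have $H_i-\bar H_i=-g_i'\hat G^{-1}\sum_{j\in I}(R_j-r_j)g_j\bar H_j$. The $R_j(t)$ are independent, so \eqref{eq:inv} gives
\[
\E\big[\iota(t)\|H(t)-\bar H(t)\|_I^2\big]\le\frac Kn\sum_{j\in I}\bar H_j^2\,g_j'G_I^{-1}g_j\le K\alpha.
\]
By \eqref{eq:H}, the variance of $n^{-1}\sum_{j\in I}(R_j-r_j)\bar H_j^2\lambda_j$ is at most $K\alpha\bar f(t)^2$. Integrating over $t$, we obtain
\[
\langle\mathcal Z\rangle(\tau_0)=\frac1n\sum_{j\in I}\int_0^{\tau_0}H_j^2R_j\lambda_j\,\dd t=\sigma_n^2+o_P(1).
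\]

\textit{A lower bound for $\sigma_n$.} From \eqref{eq:hazard}, $0\le\partial_u\lambda\le\lambda$ and $\int\partial_u\lambda\,\dd t=\phi(u)$. Let $y_j(t)=\partial_u\lambda(t,U_j,V_j)\,a_n'X_j$. Replacing $(U_j,V_j)$ by the point $(u_l,v_l)$ of its stratum gives a function $g_j'\theta(t)$. By \eqref{eq:cell} and \eqref{eq:design},
\[
\|y(t)-g'\theta(t)\|_I\le K\bar f(t)n^{-0.3},\qquad |\theta(t)|\le K\bar f(t)\sqrt D.
\]
By the definition of $\bar H$,
\[
\sum_{j\in I}r_j\bar H_j\,g_j'\theta=\sum_{j\in I}c_j\,g_j'\theta-n^{-1}\bar c'G^{-1}\theta.
\]
The last term is at most $K|\theta|$ in absolute value, because $\bar c'G^{-1}\bar c\le Kn$ and $G\succeq\Id/n$. Therefore
\[
\frac1n\sum_{j\in I}\int_0^{\tau_0}r_j\bar H_jy_j\,\dd t=\frac1n\sum_{j\in I}c_j\phi(U_j)X_j'a_n+o(1)=1+o(1).
\]
Since $|y_j|\le\lambda_j|a_n'X_j|$, the Cauchy--Schwarz inequality bounds the left side by $K\sigma_n$. So $\sigma_n$ is bounded away from zero.

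\textit{Conclusion.} We apply Rebolledo's theorem \cite[Theorem II.5.1]{ABGK} to $\mathcal Z/\sigma_n$. Its jumps tend to zero uniformly and its final predictable variation tends to one in probability. Hence its final value is asymptotically standard normal, and its optional variation $[\mathcal Z](\tau_0)/\sigma_n^2$ tends to one in probability. On $\mathcal E$,
\[
[\mathcal Z](\tau_0)=a_n'\Gamma^{-1}\Big(\frac1n\sum_{j\in I}\Delta_j\Psi_j\Psi_j'\Big)\Gamma^{-1}a_n.
\]
The middle matrix has trace $O_P(p)$, by \eqref{eq:H} applied to the coordinates of $X$. Moreover $|\hat\Gamma/n-\Gamma|\le K|\hat\gamma_n-\gamma_0|$ by \eqref{eq:design}. Thus
\[
na_n'\hat\Sigma_na_n=[\mathcal Z](\tau_0)+O_P(p^{3/2}n^{-1/2})=\sigma_n^2+o_P(1).
\]
Together with \eqref{eq:expansion} this proves the conditional limit. Since the bounds are uniform and the conditioning events have probability tending to one, the unconditional limit follows. \qed

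\subsection{A family of cure models}\label{sec:family}

Both lower bounds use one construction. Let $0<\eta\le0.01$, $a,v\in[-1,1]$ and $s_j=1-j/10$. Define
\begin{align*}
S_0&=1,& S_1&=s_1(1+\eta av),& S_2&=s_2(1+\eta av+\eta a+\eta^2v),\\
S_3&=s_3(1+\eta a),& S_4&=s_4-\eta a(1.7v+1.5),& S_5&=S_6=1/2,
\end{align*}
and
\[
Q_1=1,\qquad Q_2=\frac{1+a/2}{2(1+\eta av)},\qquad Q_3=\frac1{8(1+\eta a)},\qquad Q_4=Q_5=Q_6=\frac1{16},\qquad Q_7=0.
\]
Let the survival function of $T$ equal $S_j$ at time $j$, be linear in between, and be constant after time $5$. Let $C$ be an independent integer variable with $\p(C\ge j)=Q_j$. Call this model $\mathcal K(a,v)$. Its cure probability is $1/2$, so $\gamma_0=0$, and its latency density lies in $[0.1,0.3]$. The terms in $a$ cancel in $S_1+\dots+S_4$, so its mean latency is
\begin{equation}\label{eq:mean}
\text{a constant}+1.6\,\eta^2v.
\end{equation}

An observation falls in one of nine cells. It is an event in $(j-1,j]$, for $1\le j\le5$, with probability $Q_j(S_{j-1}-S_j)$, and the event time is then uniform on that interval. Otherwise it is censored at $j\in\{1,2,3,6\}$, with probability $(Q_j-Q_{j+1})S_j$. If $a=\pm1$ or $v=0$, then $S_2=s_2(1+\eta av)(1+\eta a)$, and
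\begin{equation}\label{eq:products}
\begin{aligned}
Q_2S_1&=\tfrac12s_1(1+a/2),&\qquad Q_2S_2&=\tfrac12s_2(1+a/2)(1+\eta a),\\
Q_3S_2&=\tfrac18s_2(1+\eta av),&Q_3S_3&=\tfrac18s_3.
\end{aligned}
\end{equation}
Every other product $Q_jS_{j-1}$ or $Q_jS_j$ is a constant plus $a$ times an affine function of $v$.

For $\varsigma\in[0,1]$, put $z=1+\eta\varsigma/2$. Let $\mathcal K_\varsigma^*$ be the model of the same form with
\[
(S_0,\dots,S_5)=(1,s_1,zs_2,zs_3,zs_4,zs_5),\qquad
(Q_1,\dots,Q_6)=\Big(1,\frac12,\frac1{8z},\frac1{16z},\frac1{16z},\frac1{16z}\Big),
\]
and $S_6=S_5$, $Q_7=0$. Its cure probability is $z/2$, so its incidence parameter is
\begin{equation}\label{eq:gap}
\gamma_*=\log\frac{1-\eta\varsigma/2}{1+\eta\varsigma/2}\le-\eta\varsigma.
\end{equation}
Its cell probabilities are affine in $\varsigma$ and bounded below by an absolute constant. Comparison with \eqref{eq:products} shows that, if $a=\pm1$ or $v=0$, every cell $o$ satisfies
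\begin{equation}\label{eq:hidden}
\mathcal K(a,v)(o)=\mathcal K^*_{a^2}(o)+a(c_o+c_o'v)
\end{equation}
for numbers $c_o,c_o'$ that do not depend on $(a,v)$.

Let $P_\varsigma^*$ be the law with $X=1$, with $Z\sim N(0,\Id_q)$ where $q=d-1$, and with $(T,C)$ drawn from $\mathcal K_\varsigma^*$ independently of $Z$. It belongs to $\mathcal P(d,L_0,s)$ with $\beta_0=0$, for an absolute constant $L_0$. Since $V=0$, we may define $f(\cdot,v)$ for $v\neq0$ by adding $0.01v$ to $S_2$. Then $P^*_\varsigma$ also satisfies (AN2) and $\mu'\ge0.02$.

\subsection{Proof of Theorem~\ref{th:sq}}

The next lemma is a compactly supported version of a construction in \cite{BPR}.

\begin{lemma}\label{lem:quad}
For every $m\ge2$ there are probability measures $\nu_+$ and $\nu_-$ on $[-3\sqrt m,3\sqrt m]$ with the following properties. Their moments of order at most $2m-2$ are those of $N(0,1)$. Their densities are at most $10\sqrt m$. Their supports are at distance at least $1/(3\sqrt m)$.
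\end{lemma}

\begin{proof}
For $|y|\le1$, let $\mathbf J_y$ be the symmetric tridiagonal $m\times m$ matrix with off-diagonal entries $\sqrt1,\dots,\sqrt{m-1}$ and diagonal $(0,\dots,0,y\sqrt m)$. Let $\nu_y$ be its spectral measure at the first coordinate vector. Since $|\mathbf J_y|\le3\sqrt m$, this measure is supported in the stated interval. Its $j$th moment is $(\mathbf J_y^j)_{11}$, a sum over closed walks of length $j$ from the index $1$. By the Hermite recurrence, the Gaussian moment is the same sum for the infinite matrix with zero diagonal. If $j\le2m-2$, such a walk can neither use the diagonal entry at $m$ nor go beyond $m$, so the two sums agree.

Let $\He_m$ be the monic Hermite polynomial. The characteristic polynomial of $\mathbf J_y$ is $\He_m-y\sqrt m\,\He_{m-1}$. Since $\He_m'=m\He_{m-1}$, the atoms of $\nu_y$ solve $r(x)=y$, where $r=\sqrt m\,\He_m/\He_m'$. The equation $\He_m''=x\He_m'-m\He_m$ gives
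\[
r'=\sqrt m(1+r^2)-xr.
\]
Let $\nu_\pm$ be the average of $\nu_y$ over $y$ uniform on $\pm[1/2,1]$. It is supported on
\[
E_\pm=\{x:|x|\le3\sqrt m,\ \pm r(x)\in[1/2,1]\}.
\]
On these sets $|r'|\le5\sqrt m$. Each atom has mass at most one, so a change of variables gives $\nu_\pm(A)\le2\int_{A\cap E_\pm}|r'|$ for Borel sets $A$. This is the density bound.

The function $\arctan r$, taken modulo $\pi$, is smooth, including at the poles of $r$. On our interval its derivative is at most $\sqrt m+|x|/2\le2.5\sqrt m$ in absolute value. Its values on $E_+$ and $E_-$ are at distance at least $2\arctan(1/2)>0.9$ modulo $\pi$. This gives the separation.
\end{proof}

\textit{The alternatives.} Let $m=\lceil10\log n/\log d\rceil$, so that $10\le m\le11\log n/\log d$. The sets $E_\pm/(3\sqrt m)$ are at distance at least $1/(9m)$. By mollification there is a function $a:[-1,1]\to[-1,1]$, equal to $\pm1$ on these sets, whose derivatives of order at most $s$ are bounded by $K_sm^s$, where $K_s$ depends only on $s$. Choose $c$ so small that $\eta\le0.01$ and $(s+1)K_sm^s\eta\le1$.

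For a unit vector $w\in\R^q$, define $P_w$ as follows. Let $X=1$, let $w'Z$ have law $(\nu_++\nu_-)/2$, and let the component of $Z$ orthogonal to $w$ be an independent standard Gaussian vector. Put $\beta_0=w/(3\sqrt m)$ and, given $Z$, draw $(T,C)$ from $\mathcal K(a(V),V)$. Condition (AC1) is immediate. Condition (AC2) holds because $Z$ has Gaussian moments up to order eight, and (AC3) holds by the choice of $c$. So $P_w\in\mathcal P(d,L_0,s)$, after enlarging the absolute constant $L_0$. Condition (AN2) holds, and $\mu'\ge\eta^2$ by \eqref{eq:mean}. We compare $P_w$, which has $\gamma_0=0$, with $P^*=P_1^*$, whose parameter is at most $-\eta$ by \eqref{eq:gap}.

\textit{Correlations.} Let $\mathfrak p$ be a polynomial of degree at most $2m-3$. By \eqref{eq:hidden} and Lemma~\ref{lem:quad}, the terms proportional to $a=\pm1$ cancel, and
\[
\E_{P_w}[\mathfrak p(w'Z)\1_o]=P^*(o)\,\E\,\mathfrak p(N(0,1))
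\]
for every cell $o$. So the cells have the same probabilities under $P_w$ and $P^*$. On the cell $o$, the likelihood ratio of one observation is $\ell_o(w'Z)$, where $\ell_o$ is the conditional density of $w'Z$ relative to $N(0,1)$. Its Hermite coefficients of orders $1,\dots,2m-3$ vanish. The bounds on support and density give $\ell_o\le e^{K_0m}$ for an absolute constant $K_0$.

For a standard Gaussian vector $Z$, the normalized Hermite polynomials satisfy $\E[h_j(w'Z)h_l(\tilde w'Z)]=\1\{j=l\}(w'\tilde w)^j$. Hence $D_w=\dd P_w/\dd P^*-1$ satisfies
\begin{equation}\label{eq:corr}
|\E_{P^*}[D_wD_{\tilde w}]|\le e^{K_0m}|w'\tilde w|^{2m-2}.
\end{equation}

\textit{Counting the directions that a query detects.} Hoeffding's inequality for random sign vectors and a union bound give a set $\mathcal W$ of $\lfloor e^{\sqrt q/4}\rfloor$ unit vectors with pairwise inner products at most $q^{-1/4}$ in absolute value. For a given query, suppose that $M\ge1$ vectors $w\in\mathcal W$ give an expectation that differs by more than $1/n$ from the expectation under $P^*$. Sum these differences with appropriate signs, and use the Cauchy--Schwarz inequality and \eqref{eq:corr}. We obtain
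\[
M^2/n^2\le Me^{K_0m}+M^2e^{K_0m}q^{-(m-1)/2}.
\]
For $d\ge d_0$ we have $e^{K_0m}\le\sqrt n$ and $e^{K_0m}q^{-(m-1)/2}\le d^{-m/4}\le1/(2n^2)$. It follows that $M\le n^3$.

Under $P^*$, answer every query exactly. Under $P_w$, give the answer for $P^*$ whenever it is valid, and the exact answer otherwise. For a fixed random seed, the algorithm then has the same output under $P^*$ and $P_w$ for all but $n^3\exp(d^{2/5})$ vectors $w$. For $d\ge d_0$ these are at most one third of $\mathcal W$. No output is at distance less than $\eta/2$ from both parameters. Therefore the failure probability under $P^*$, plus the average over $\mathcal W$ of the failure probability under $P_w$, is at least $2/3$. One of these probabilities is at least $1/3$. \qed

\subsection{Proof of Theorem~\ref{th:lwe}}

Suppose that such an estimator exists. Let $q=d-1$ and $\eta=0.01(6\sqrt q\log q)^{-s}$. Take $n=d^r$ pairs $(Z_i,\Theta_i)$ from the problem in (H) with exponent $r+1$. Put $X_i=1$ and generate $(Y_i,\Delta_i)$ from $\mathcal K(\cos\Theta_i,0)$.

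If the $\Theta_i$ are uniform, then $\E\cos\Theta_i=0$ and $\E\cos^2\Theta_i=1/2$. By \eqref{eq:hidden}, the data are exactly a sample from $P^*_{1/2}$, whose parameter is at most $-\eta/2$.

In the other case, we compare the data with a sample from the following law. The vector $Z$ is standard Gaussian conditioned on $|w'Z|\le\log q$, the index is $V=w'Z/\log q$, and $(T,C)$ is drawn from $\mathcal K(\cos(6\sqrt q\,V\log q),0)$. By the choice of $\eta$, this law belongs to $\mathcal P(d,L_0,s)$ for large $q$, and it has $\gamma_0=0$. The cell probabilities of $\mathcal K(a,0)$ are Lipschitz in $a$. So removing the noise $\varepsilon_i$ and conditioning on $|w'Z_i|\le\log q$ changes the law of the whole sample by at most
\[
Knq^{-r-1}+2ne^{-(\log q)^2/2}=o(1)
\]
in total variation.

For large $d$ we have $d^{-s}<\eta/4$. The test that declares the $\Theta_i$ uniform when $\hat\gamma<-\eta/4$ thus runs in polynomial time and has error probabilities at most $1/3+o(1)$. This contradicts (H). The last assertion of the theorem follows by taking $r>(a+s)/b$. \qed

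\end{document}
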